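# Exact Convergence Rates of the Accelerated Primal-Dual Projection Neurodynamic Approach Under an Error Bound: Saturation of Time Scaling and a Faster Viable Output

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated primal-dual projection neurodynamic approach with averaging parameter $\alpha$ and time scaling $\beta(t)=\theta t^\eta$ is known to solve linear and set constrained convex problems at the rate $O(t^{-\eta-2})$. This paper asks whether increasing $\eta$ really raises the order of convergence. We assume $-2<\eta\le\alpha-2$, an objective $f(E\xi)+q^T\xi$ with $f\in C^3$ and $\nabla^2f\succ0$, and a Karush-Kuhn-Tucker (KKT) error bound, which is automatic for polyhedral sets. Every solvable linear or convex quadratic program is included. If the set constraint is binding and the initial state is interior, the primal-dual gap at the limiting multiplier is asymptotic to a positive multiple of $t^{-\alpha}$ for every such $\eta$. The total error (objective error plus feasibility violation) is $O(t^{-\min\{\alpha,\sigma\}})$ with $\sigma=\eta+2+\alpha/2$, up to a logarithm if $\sigma=\alpha$ and the multiplier set is not polyhedral. A two-point extrapolation of the trajectory stays in the constraint set and removes this saturation: its gap is $O(t^{-\alpha-\eta-2})$ and its total error is $O(t^{-\sigma})$. Both exponents for the total error are attained on every nondegenerate standard-form linear program, from almost every initial value.**

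***Index Terms*—Accelerated projection neurodynamic approach, error bound, exact convergence rate, extrapolation, time scaling.**

## I. Introduction

Su *et al.* [1] modeled Nesterov's method by an ordinary differential equation with vanishing damping and rate $O(1/t^2)$. Wibisono *et al.* [2] and Attouch *et al.* [3] obtained higher orders by rescaling time. Krichene *et al.* [4] treated set constraints by writing the state as a weighted average of feasible points. For linear constraints, accelerated primal-dual dynamics were developed by Zeng *et al.* [5], Boţ and Nguyen [6], and He *et al.* [7].

Zhao *et al.* [8] combined these ingredients in an accelerated primal-dual projection neurodynamic approach, APDPNA-S, which handles both kinds of constraint. They bounded its primal-dual gap by $O(1/(t^2\beta(t)))$. For $\beta(t)=\theta t^\eta$ with $0<\eta\le\alpha-2$, they also bounded the objective error and the feasibility violation by $O(t^{-\eta-2})$. For related systems, He *et al.* [9] and He [10] recently proved trajectory convergence and sharpened such estimates from $O(\cdot)$ to $o(\cdot)$.

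Larger exponents are known under geometric assumptions. Aujol *et al.* [11] found them for the unconstrained Nesterov dynamics, and Wirth *et al.* [13] for Frank-Wolfe methods with open-loop weights. Wang and Peypouquet [12] obtained a damping-dependent exponent for primal-dual dynamics, using Hessian-driven damping and a strongly convex-strongly concave saddle function. These results do not cover APDPNA-S, even on the basis pursuit linear program used to test it in [8]. Restarted primal-dual algorithms converge linearly on linear programs [14], but APDPNA-S is never restarted.

It is therefore natural to ask how much time scaling gains on a fixed problem. The equation that keeps the state of APDPNA-S in the constraint set does not contain $\beta$, and it forgets the initial state only at the rate $t^{-\alpha}$. Viability and time scaling may thus conflict.

There are three difficulties in finding the true rate. First, the dual variable is undamped, so its error is absent from the dissipation of the Lyapunov function. Second, solutions and multipliers may be nonunique and the projection may be nondifferentiable at the limit, which prevents linearization. Third, the dissipation has order $1/t$, so any constant lost in estimating it is lost from the exponent. We adapt the classical virial argument for equipartition of energy, using a forward average of the projected state as test vector. The error-bound constant then enters only lower-order terms.

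The contributions are as follows. Put $\sigma=\eta+2+\alpha/2$. All upper bounds require $-2<\eta\le\alpha-2$, a structured smooth objective (Assumption 1), and a KKT error bound (Assumption 2).

1) The gap at the limiting multiplier equals $\ell t^{-\alpha}+O(t^{-\alpha-\eta-2})$. Here $\ell>0$ if the set constraint is binding and the initial state is interior. In that case time scaling does not affect the order of the gap.

2) The total error is $O(t^{-\min\{\alpha,\sigma\}})$, with an additional logarithm only if $\sigma=\alpha$ and the multiplier set is not polyhedral. This improves the exponent of [8] whenever $\eta<\alpha-2$. Strong convexity, uniqueness and strict complementarity are not needed.

3) An extrapolated output is viable, has gap $O(t^{-\alpha-\eta-2})$, and has total error $O(t^{-\sigma})$. The device is an instance of Richardson extrapolation [15] and of suffix averaging [16]. Our contribution is its rate for this system.

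4) Both exponents for the total error are attained on every nondegenerate standard-form linear program, from almost every initial value.

Section II contains the preliminaries. Section III proves the rates and their optimality. Section IV applies them to basis pursuit, and Section V concludes.

## II. Preliminaries

### A. The Problem and the Neurodynamic Approach

Consider

$$\min_{\xi\in\mathbb R^n} g(\xi)\quad\text{s.t. } B\xi=c,\ \xi\in\Omega \tag{1}$$

where $B\in\mathbb R^{m\times n}$, $g$ is convex and differentiable, and $\Omega$ is nonempty, closed and convex. Denote the projection by $P_\Omega$ and the normal cone by $\mathcal N_\Omega$. For $\alpha>0$ and $\mu\ge0$, APDPNA-S [8] is

$$\begin{cases}\dot\xi=\dfrac\alpha t\,(P_\Omega(y)-\xi)\\[1mm] \dot y=-\dfrac{t\beta(t)}\alpha\big(\nabla g(\xi)+\mu B^T(B\xi-c)+B^T\zeta+y-P_\Omega(y)\big)-\dot\xi\\[1mm] \dot\zeta=t\beta(t)\,(BP_\Omega(y)-c)\end{cases}\tag{2}$$

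for $t\ge t_0>0$, with $\xi(t_0)=\xi_0\in\Omega$.

A KKT pair $(\xi^*,\zeta^*)\in\Omega\times\mathbb R^m$ satisfies $B\xi^*=c$ and

$$\nu^*:=-\nabla g(\xi^*)-B^T\zeta^*\in\mathcal N_\Omega(\xi^*).$$

When KKT pairs exist, they form a closed convex product $Z^*=X^*\times\Lambda^*$, where $X^*$ is the solution set. Let $g^*$ be the optimal value. The augmented Lagrangian and the *total error* are

$$L_\mu(\xi,\zeta)=g(\xi)+\langle\zeta,B\xi-c\rangle+\frac\mu2\|B\xi-c\|^2,\qquad \mathcal R(\xi)=|g(\xi)-g^*|+\|B\xi-c\|.$$

The primal-dual gap of [8] is $L_\mu(\xi,\zeta^*)-L_\mu(\xi^*,\zeta)=L_\mu(\xi,\zeta^*)-g^*$.

*Definition 1:* The set constraint is *binding* if deleting it lowers the optimal value of (1). In that case $\nu^*\ne0$ for every KKT pair.

### B. Error Bound

*Assumption 1:* $Z^*\neq\emptyset$, and $g(\xi)=f(E\xi)+q^T\xi$, where $E$ is any matrix and $f$ is a $C^3$ function with everywhere positive definite Hessian.

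This is a smooth version of the class of Luo and Tseng [17]. It contains all linear and convex quadratic functions. By strict convexity of $f$, the vector $E\xi^*$ is the same for all $\xi^*\in X^*$. Hence so are $h:=\nabla g(\xi^*)$ and $\langle h,\xi^*\rangle$.

*Assumption 2:* On each bounded set of pairs $(\xi,\zeta)$ there is a constant $C$ with

$$\operatorname{dist}((\xi,\zeta),Z^*)\le C\big(\|\xi-P_\Omega(\xi-h-B^T\zeta)\|+\|B\xi-c\|+\|E(\xi-\xi^*)\|\big).\tag{3}$$

On bounded sets, $\|\nabla g(\xi)-h\|\le C\|E(\xi-\xi^*)\|$. By compactness, (3) therefore holds whenever the usual projected KKT residual is a local error bound at every KKT pair. The next lemma is a case of Robinson's polyhedral error bound [18].

*Lemma 1:* If $\Omega$ is a polyhedron, Assumption 1 implies Assumption 2, and $\Lambda^*$ is a polyhedron.

*Proof:* The three vectors on the right of (3) form a map with zero set $Z^*$. This map is affine on each of finitely many closed polyhedra covering the space. On a polyhedron containing a zero, Hoffman's bound for linear systems [19] gives (3). On a bounded part of any other, the norm of the map has a positive lower bound. Finally, $\Lambda^*=\{\zeta:-h-B^T\zeta\in\mathcal N_\Omega(\xi^*)\}$. ■

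### C. Projection Operators and Linear Asymptotics

We use the standard facts that $P_\Omega$ is nonexpansive, that $y-P_\Omega(y)\in\mathcal N_\Omega(P_\Omega(y))$, and that

$$\nabla_y\,\tfrac12\big(\|y-\xi^*\|^2-\|y-P_\Omega(y)\|^2\big)=P_\Omega(y)-\xi^*.\tag{4}$$

*Lemma 2:* Let $u\in\Omega$, and suppose $\langle\tilde\nu,z-u\rangle\le\varepsilon$ for all $z\in\Omega$. Then, for every $v$,

$$\|u-P_\Omega(u-v)\|\le\sqrt\varepsilon+\|v+\tilde\nu\|.$$

*Proof:* With $u^+=P_\Omega(u-v)$, we have $\|u-u^+\|^2\le\langle v,u-u^+\rangle\le\|v+\tilde\nu\|\|u-u^+\|+\varepsilon$. ■

*Lemma 3 [20, Ch. 3, Theorem 8.1]:* Let $M_0,M_1$ be constant square matrices, where $M_0$ has simple eigenvalues. Let $\varkappa$ be one of them, with right and left eigenvectors $v_R,v_L$. Then $u'=(M_0+M_1/\tau)u$ has a complex solution

$$u(\tau)=\exp(\varkappa\tau)\,\tau^{\varkappa_1}(v_R+o(1)),\qquad \varkappa_1=\frac{v_L^TM_1v_R}{v_L^Tv_R},\qquad\tau\to+\infty.$$

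This is Levinson's theorem. Its dichotomy hypothesis holds because each eigenvalue of $M_0+M_1/\tau$ has the form $\varkappa+\varkappa_1/\tau+O(\tau^{-2})$.

## III. Exact Convergence Rates of APDPNA-S With Time Scaling

### A. A Barrier for Every Time Scaling

Define the extrapolated output

$$\hat\xi(t)=\frac{2^\alpha\xi(t)-\xi(t/2)}{2^\alpha-1},\qquad t\ge2t_0.\tag{5}$$

*Theorem 1:* For any positive continuous $\beta$, every solution of (2) satisfies $\xi(t)\in\Omega$ and $\hat\xi(t)\in\Omega$. Moreover, for every KKT pair,

$$g(\xi(t))-g^*+\langle\zeta^*,B\xi(t)-c\rangle\ge(t_0/t)^\alpha\langle\nu^*,\xi^*-\xi_0\rangle.\tag{6}$$

In particular, if a KKT pair exists, the set constraint is binding and $\xi_0\in\operatorname{int}\Omega$, then the gap and $\mathcal R(\xi(t))$ are bounded below by positive multiples of $t^{-\alpha}$.

*Proof:* As in [4], the first equation of (2) gives

$$t^\alpha\xi(t)=t_1^\alpha\xi(t_1)+\int_{t_1}^t\alpha s^{\alpha-1}P_\Omega(y(s))\,ds.\tag{7}$$

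Taking $t_1=t_0$ and $t_1=t/2$ expresses $\xi(t)$ and $\hat\xi(t)$ as averages of points of $\Omega$. By convexity, the left side of (6) is at least $\langle\nu^*,\xi^*-\xi(t)\rangle$. The affine function $\langle\nu^*,\xi^*-\cdot\rangle$ is nonnegative on $\Omega$, so (7) gives (6). If $\nu^*\ne0$, this function is positive on $\operatorname{int}\Omega$. ■

*Remark 1:* Only the first equation of (2) was used. With a subgradient in place of $\nabla g(\xi^*)$, the theorem also applies to the nonsmooth approach APDPNA-NS of [8].

### B. Decay of the Lyapunov Function

For the rest of Section III, Assumptions 1 and 2 hold, and

$$\beta(t)=\theta t^\eta,\qquad\theta>0,\qquad-2<\eta\le\alpha-2.\tag{8}$$

Introduce

$$\tau=\frac{\theta t^{\eta+2}}{\alpha(\eta+2)},\qquad\gamma=\frac\alpha{\eta+2}\ge1,\qquad a=\frac\gamma\tau,\qquad\sigma=\eta+2+\frac\alpha2.$$

Thus $\tau^{-1}$, $\tau^{-\gamma}$ and $\tau^{-1-\gamma/2}$ are constant multiples of $t^{-\eta-2}$, $t^{-\alpha}$ and $t^{-\sigma}$. Let $\tau_0$ correspond to $t_0$, and let a prime denote $d/d\tau$. Put

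$$x(\tau)=\xi(t),\quad\lambda=\zeta/\sqrt\alpha,\quad A=\sqrt\alpha B,\quad b=\sqrt\alpha c,\quad p=P_\Omega(y),\quad\nu=y-p.$$

We keep the symbols $Z^*,\Lambda^*$ for the rescaled sets, for which (3) has the same form. For $x^*\in X^*$, define

$$H(x)=g(x)-g^*-\langle h,x-x^*\rangle+\frac\mu2\|Bx-c\|^2.$$

Then (2) becomes

$$x'=a(p-x),\qquad(x+y)'=-\nabla H(x)-h-A^T\lambda-\nu,\qquad\lambda'=Ap-b.\tag{9}$$

The function $H\ge0$ does not depend on $x^*$, and $\nabla H$ is orthogonal to differences of points of $X^*$. Convexity gives $\langle\nabla H,x-x^*\rangle\ge H$. On bounded sets, Taylor's formula for $f$ at $Ex^*$ gives

$$\begin{gathered}C^{-1}H\le\|E(x-x^*)\|^2+\mu\|Bx-c\|^2\le CH,\\ \|\nabla H\|^2\le CH,\qquad\langle\nabla H,x-x^*\rangle\ge2H-CH^{3/2}.\end{gathered}\tag{10}$$

Constants $C$ may depend on the problem, the parameters and the initial value, but never on time.

For $z^*=(x^*,\lambda^*)\in Z^*$, write $\nu^*=-h-A^T\lambda^*$ and $y^*=x^*+\nu^*$. Define

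$$V_{z^*}=\frac{H(x)}a+\frac12\|x-x^*\|^2+\frac12\|p-x^*\|^2+\langle\nu,p-x^*\rangle+\frac12\|\lambda-\lambda^*\|^2.\tag{11}$$

All five terms are nonnegative. This function is modeled on that of [8], but it omits the part $\langle\nu^*,x^*-x\rangle$ of the gap, which can decay slowly by Theorem 1.

The third and fourth terms of (11) add up to the function in (4). Differentiating along (9) therefore yields

$$V_{z^*}'=-D-e\tag{12}$$

where

$$D=\langle\nabla H,x-x^*\rangle-\frac H\gamma+a\|p-x\|^2,\qquad e=\langle\nu,p-x^*\rangle+\langle\nu^*,x^*-p\rangle.$$

Here $D\ge0$ is independent of $z^*$, and both terms of $e$ are nonnegative. Hence $x,p,\lambda$ are bounded. So is $y$, because

$$(y-y^*)'=-(y-y^*)+(p-x^*)-\nabla H-A^T(\lambda-\lambda^*)-x'.\tag{13}$$

The vector field is locally Lipschitz, so the solution is unique and global.

Let $U(\tau)=\min_{z^*\in Z^*}V_{z^*}(\tau)$. By (11) and (12), minimizers exist and lie in a fixed bounded set, $H\le aU$, and $U+\int_{\tau_0}^\tau D$ is nonincreasing. We shall repeatedly improve an estimate

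$$U(\tau)\le C\tau^{-2\kappa},\qquad0\le\kappa\le\gamma/2,\tag{14}$$

which holds initially with $\kappa=0$. Three lemmas are needed.

*Lemma 4:* If (14) holds, then $\operatorname{dist}(x(\tau),X^*)\le C\tau^{-\kappa-1/4}$.

*Proof:* For large $\tau$, put $S=\tau^{1-1/(2\gamma)}$ and let $z^*$ attain $U(S)$. Then $(S/\tau)^\gamma=\tau^{-1/2}$ and $U(S)\le C\tau^{-2\kappa+1/2}$. By (7),

$$\tilde x:=x(\tau)-\tau^{-1/2}(x(S)-x^*)=\tau^{-1/2}x^*+\gamma\tau^{-\gamma}\int_S^\tau s^{\gamma-1}p(s)\,ds\in\Omega.$$

We have $\|\tilde x-x(\tau)\|\le C\tau^{-\kappa-1/4}$. Together with (10) and $H\le aU$, this gives $\|E(\tilde x-x^*)\|\le C\tau^{-\kappa-1/4}$.

By (12), $\int_S^\infty e\le U(S)$, and $\|\lambda-\lambda^*\|^2\le2U(S)$ on $[S,\infty)$. Consequently

$$\langle\nu^*,x^*-\tilde x\rangle\le\frac\gamma\tau\int_S^\tau e\le C\tau^{-2\kappa-1/2}$$

and, integrating by parts,

$$\|A\tilde x-b\|=\gamma\tau^{-\gamma}\Big\|\int_S^\tau s^{\gamma-1}(\lambda-\lambda^*)'\,ds\Big\|\le C\tau^{-\kappa-3/4}.$$

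Lemma 2 with $u=\tilde x$ and $\tilde\nu=-v=\nu^*$ gives $\|\tilde x-P_\Omega(\tilde x+\nu^*)\|\le C\tau^{-\kappa-1/4}$. Now apply (3) at $(\tilde x,\lambda^*)$. ■

Still assuming (14), fix a large $T$. Let $z^*$ attain $U(T/2)$, and set

$$\omega=T^{-\kappa},\qquad\epsilon=T^{-1/3},\qquad w=x+y-x^*-y^*.$$

By (10)–(12), for all $\tau\ge T$,

$$\begin{gathered}\|x-x^*\|+\|p-x^*\|+\|\lambda-\lambda^*\|+\|y-y^*\|\le C\omega,\\ \|x'\|\le C\omega/T,\qquad\|\nabla H\|\le C\omega T^{-1/2},\qquad\int_T^\infty e\le C\omega^2.\end{gathered}\tag{15}$$

The bound on $y$ follows by integrating (13) from $T/2$, since the other bounds already hold from that time and $\exp(-T/2)\le C\omega$.

For a bounded function $u$, define the forward average

$$\bar u(\tau)=\epsilon\int_\tau^\infty\exp(-\epsilon(s-\tau))\,u(s)\,ds.\tag{16}$$

Then $(\bar u)'=\epsilon(\bar u-u)$, and this also equals $\overline{u'}$ when $u$ is Lipschitz. Moreover, $\bar p\in\Omega$ and $\int_T^\infty\bar e\le\int_T^\infty e$. For $\tau\ge T$ we have $\bar e\le C\epsilon\omega^2$.

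*Lemma 5:* If (14) holds, then $\operatorname{dist}(\bar\lambda(\tau),\Lambda^*)\le C\omega T^{-1/6}$ for $\tau\ge T$.

*Proof:* Averaging the second equation of (9) gives

$$\|h+A^T\bar\lambda+\bar\nu\|=\|\overline{\nabla H}+\epsilon(\bar w-w)\|\le C\omega T^{-1/3}.$$

For $z\in\Omega$ we have $\langle\nu,z-x^*\rangle\le\langle\nu,p-x^*\rangle\le e$, so $\langle\bar\nu,z-x^*\rangle\le C\epsilon\omega^2$. Apply Lemma 2 with $u=x^*$, $v=h+A^T\bar\lambda$ and $\tilde\nu=\bar\nu$. Then apply (3) at $(x^*,\bar\lambda)$. ■

The next lemma bounds the undamped dual oscillation by the damped primal one, with constant exactly one.

*Lemma 6:* If (14) holds and $T\le T_1\le2T$, then

$$\int_{T_1}^{2T}\big(\|\lambda-\bar\lambda\|^2-\|p-x\|^2\big)\,d\tau\le C\omega^2T^{5/6}.\tag{17}$$

*Proof:* Let $k=(\bar p-x^*)/\epsilon$. Then

$$\|k\|\le C\omega/\epsilon,\qquad k'=\bar p-p,\qquad Ak=\overline{\lambda'}/\epsilon=\bar\lambda-\lambda.$$

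Also $w=(p+x-2x^*)+(\nu-\nu^*)$ and $w'=-\nabla H-A^T(\lambda-\lambda^*)-(\nu-\nu^*)$. Differentiating $\langle k,w\rangle$ and rearranging gives

$$\begin{aligned}\langle\lambda-\bar\lambda,\lambda-\lambda^*\rangle={}&\langle k,w\rangle'+\langle p-\bar p,p+x-2x^*\rangle+\langle k,\nabla H\rangle\\&+e+(\epsilon^{-1}-1)\langle\bar p-x^*,\nu-\nu^*\rangle.\end{aligned}\tag{18}$$

Since $\bar p\in\Omega$, we have $\langle\nu,\bar p-x^*\rangle\le e$. Averaging gives $\langle\nu^*,x^*-\bar p\rangle\le\bar e$. As $\epsilon\le1$, the second line of (18) is at most $(e+\bar e)/\epsilon$.

Next define

$$\begin{aligned}N_1&=\langle\lambda-\bar\lambda,\bar\lambda-\lambda^*\rangle=-\tfrac1{2\epsilon}\big(\|\bar\lambda-\lambda^*\|^2\big)'\\ N_2&=\langle p-\bar p,\bar p-x^*\rangle=-\tfrac1{2\epsilon}\big(\|\bar p-x^*\|^2\big)'\\ N_3&=\langle p-\bar p,x-x^*\rangle=-\langle k,x-x^*\rangle'+\langle k,x'\rangle.\end{aligned}$$

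The left side of (18) is $\|\lambda-\bar\lambda\|^2+N_1$. Expanding squares gives

$$\langle p-\bar p,p+x-2x^*\rangle=\|p-x\|^2-\|\bar p-x\|^2-N_2+3N_3.$$

Therefore

$$\|\lambda-\bar\lambda\|^2-\|p-x\|^2\le\langle k,w\rangle'-N_1-N_2+3N_3+\frac{e+\bar e}\epsilon+\langle k,\nabla H\rangle.$$

By (15), each term on the right except the last has integral $O(\omega^2/\epsilon)=O(\omega^2T^{1/3})$. The last has integral at most $CT(\omega/\epsilon)\omega T^{-1/2}=C\omega^2T^{5/6}$. ■

*Theorem 2:* Under Assumptions 1 and 2 and (8), $U(\tau)=O(\tau^{-\gamma})$. Every solution of (2) converges to a point $(\xi_\infty,y_\infty,\zeta_\infty)$ at the rate $O(t^{-\alpha/2})$. The pair $(\xi_\infty,\zeta_\infty)$ is a KKT pair, and $y_\infty=\xi_\infty+\nu_\infty$ with $\nu_\infty=-h-B^T\zeta_\infty$.

*Proof:* Assume (14). On $[T,2T]$, put $x^\dagger=P_{X^*}(x)$ and $\lambda^\dagger=P_{\Lambda^*}(\bar\lambda)$. Evaluating (11) at $(x^\dagger,\lambda^\dagger)\in Z^*$ and using Lemmas 4 and 5 gives

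$$U\le\frac Ha+\frac12\|p-x\|^2+\frac12\|\lambda-\bar\lambda\|^2+\langle\nu,p-x^\dagger\rangle+C\omega^2T^{-1/6}.\tag{19}$$

We first estimate the nonnegative term $\langle\nu,p-x^\dagger\rangle$. The function $d=x^\dagger-x^*$ is Lipschitz, with $\|d\|\le C\omega$ and, almost everywhere, $\|d'\|\le C\omega/T$. As a difference of solutions, it is orthogonal to $\nabla H$, $h$ and $A^T\lambda$. Thus (9) gives $\langle w',d\rangle=-\langle\nu,d\rangle$, and

$$\int_T^{2T}\langle\nu,p-x^\dagger\rangle\le\int_T^{2T}e+\big[\langle w,d\rangle\big]_T^{2T}-\int_T^{2T}\langle w,d'\rangle\le C\omega^2.\tag{20}$$

By (10) and $\gamma\ge1$, we have $D\ge H+a\|p-x\|^2-CH^{3/2}$, where $H^{3/2}\le Ca\omega^2T^{-1/2}$. Combining this with (19),

$$aU-D\le a\Big(\tfrac12\big(\|\lambda-\bar\lambda\|^2-\|p-x\|^2\big)+\langle\nu,p-x^\dagger\rangle+C\omega^2T^{-1/6}\Big).$$

Multiply by $\tau^\gamma$ and integrate. The weight $a\tau^\gamma=\gamma\tau^{\gamma-1}$ is positive and nondecreasing, so the second mean value theorem allows us to use (17). Since $U+\int D$ is nonincreasing, we obtain with (20)

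$$(2T)^\gamma U(2T)-T^\gamma U(T)\le\int_T^{2T}\tau^\gamma(aU-D)\,d\tau\le CT^{\gamma-2\kappa-1/6}.$$

Summing over dyadic values of $T$ and using the monotonicity of $U$ gives

$$\tau^\gamma U(\tau)\le C\big(1+\tau^{\gamma-2\kappa-1/7}\big).$$

Hence (14) holds with $\kappa$ replaced by $\min\{\kappa+1/14,\gamma/2\}$. After finitely many steps it holds with $\kappa=\gamma/2$.

By (15), the whole trajectory after time $T$ now lies within $CT^{-\gamma/2}$ of a point $(x^*,y^*,\lambda^*)$ with $z^*\in Z^*$. It is therefore Cauchy and converges at this rate. The description of the limit follows because $Z^*$ is closed. ■

### C. Convergence Rates of the State and of the Extrapolated Output

Let $\mathcal G(\xi)=L_\mu(\xi,\zeta_\infty)-g^*$ be the gap at the limiting multiplier.

*Theorem 3:* Under Assumptions 1 and 2 and (8), every solution of (2) has the following properties.

i) There is a constant $\ell\ge t_0^\alpha\langle\nu_\infty,\xi_\infty-\xi_0\rangle$ such that

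$$\mathcal G(\xi(t))=\ell\,t^{-\alpha}+O(t^{-\alpha-\eta-2}).\tag{21}$$

If the set constraint is binding and $\xi_0\in\operatorname{int}\Omega$, then $\ell>0$.

ii) If $\sigma\ne\alpha$, or if $\Lambda^*$ is a polyhedron, then

$$\mathcal R(\xi(t))=O\big(t^{-\min\{\alpha,\sigma\}}\big).\tag{22}$$

In the remaining case, $\mathcal R(\xi(t))=O(t^{-\alpha}\log t)$.

*Proof:* i) Let $(x_\infty,\lambda_\infty)$ be the rescaled limit, and put $\chi(x)=\langle\nu_\infty,x_\infty-x\rangle$. Then $\chi\ge0$ on $\Omega$ and $\mathcal G=H+\chi$. For every $z^*\in Z^*$,

$$\chi(p)+\langle\lambda^*-\lambda_\infty,\lambda'\rangle=\langle\nu^*,x^*-p\rangle\in[0,e].\tag{23}$$

Choose $z^*$ as in (15), with $\kappa=\gamma/2$. Integration gives

$$\int_T^\infty\chi(p)\le\int_T^\infty e+\|\lambda^*-\lambda_\infty\|\,\|\lambda(T)-\lambda_\infty\|\le CT^{-\gamma}.\tag{24}$$

A dyadic sum then gives $\int_T^\infty s^{\gamma-1}\chi(p)\,ds\le C/T$. Since

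$$(\tau^\gamma\chi(x))'=\gamma\tau^{\gamma-1}\chi(p)\ge0,$$

the function $\tau^\gamma\chi(x)$ is nondecreasing and approaches a finite limit with error $O(1/\tau)$. Also $H\le aU=O(\tau^{-1-\gamma})$. This proves i).

ii) Let $r=Ax-b$. As in [7], [8], we control $r$ through the dual equation. From $(\tau^\gamma r)'=\gamma\tau^{\gamma-1}\lambda'$,

$$\big[s^\gamma r\big]_S^\tau=\gamma\big[s^{\gamma-1}(\lambda-\lambda_\infty)\big]_S^\tau-\gamma(\gamma-1)\int_S^\tau s^{\gamma-2}(\lambda-\lambda_\infty)\,ds.\tag{25}$$

Take $S=\tau_0$ and use $\lambda-\lambda_\infty=O(\tau^{-\gamma/2})$. This gives $r=O(\tau^{-\gamma}+\tau^{-1-\gamma/2})$ for $\gamma\ne2$, and $r=O(\tau^{-2}\log\tau)$ for $\gamma=2$. The objective error obeys the same bounds, by i) and

$$g(\xi)-g^*=\mathcal G(\xi)-\langle\zeta_\infty,B\xi-c\rangle-\frac\mu2\|B\xi-c\|^2.\tag{26}$$

It remains to remove the logarithm when $\gamma=2$, that is, $\sigma=\alpha$, and $\Lambda^*$ is a polyhedron. There is $\rho>0$ such that $\lambda_\infty+\rho v\in\Lambda^*$ for every unit feasible direction $v$ of $\Lambda^*$ at $\lambda_\infty$. Integrating the lower bound in (23) with this multiplier, and using (24), gives

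$$\rho\,\langle v,\lambda(\tau)-\lambda_\infty\rangle\le\int_\tau^\infty\chi(p)\le C\tau^{-2}.$$

Fix $\tau\in[T,2T]$ and let $\lambda^\dagger=P_{\Lambda^*}(\bar\lambda(\tau))$. If $\lambda^\dagger\ne\lambda_\infty$, take $v$ in the direction of $\lambda^\dagger-\lambda_\infty$. The projection inequality and the forward average of the last estimate give

$$\|\lambda^\dagger-\lambda_\infty\|\le\langle v,\bar\lambda-\lambda_\infty\rangle\le CT^{-2}.$$

By Lemma 5 with $\omega=T^{-1}$, it follows that $\|\bar\lambda-\lambda_\infty\|\le CT^{-7/6}$. Since $\lambda=\bar\lambda-(\bar\lambda)'/\epsilon$, the integral of $\lambda-\lambda_\infty$ over any subinterval of $[T,2T]$ is $O(T^{-1/6})$. These bounds are summable over dyadic $T$, so (25) gives $r=O(\tau^{-2})$. ■

*Theorem 4:* Under Assumptions 1 and 2 and (8), the output (5) satisfies $\hat\xi(t)\in\Omega$ and

$$\mathcal G(\hat\xi(t))=O(t^{-\alpha-\eta-2}),\qquad\mathcal R(\hat\xi(t))=O(t^{-\sigma}).\tag{27}$$

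*Proof:* Write $\hat x(\tau)=\hat\xi(t)$ and $\varrho=2^{-\eta-2}$, so that $t/2$ corresponds to $\varrho\tau$. By (7), $\hat x$ is an average of $p$ over $[\varrho\tau,\tau]$ with density at most $C/\tau$. Hence (24) gives $\chi(\hat x)=O(\tau^{-1-\gamma})$.

The point $\hat x$ is also a fixed affine combination of $x(\tau)$ and $x(\varrho\tau)$. The first line of (10) therefore gives

$$H(\hat x)\le C\big(H(x(\tau))+H(x(\varrho\tau))\big)=O(\tau^{-1-\gamma}).$$

This proves the gap estimate. Taking $S=\varrho\tau$ in (25) gives $A\hat x-b=O(\tau^{-1-\gamma/2})$, and (26) completes the proof. ■

*Remark 2:* The exponent in (22) stops increasing at $\eta=\alpha/2-2$, whereas those in (27) increase throughout the range (8). At $\eta=\alpha-2$, the output has gap $O(t^{-2\alpha})$ and total error $O(t^{-3\alpha/2})$. The bound of [8] for the state is then $O(t^{-\alpha})$. Forming the output requires no change to the dynamics and no additional projection.

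### D. Optimality of the Exponents

*Definition 2:* Problem (1) is a *nondegenerate standard-form linear program* if $g(\xi)=q^T\xi$, $\Omega=\mathbb R^n_+$, $1\le m<n$, and there is a partition $(I,J)$ of the coordinates such that $B_I$ is invertible and, componentwise,

$$B_I^{-1}c>0,\qquad q_J-B_J^TB_I^{-T}q_I>0.$$

*Theorem 5:* Let (1) be such a program, and let (8) hold. For Lebesgue almost every initial value in $\Omega\times\mathbb R^n\times\mathbb R^m$,

$$0<\limsup_{t\to\infty}t^{\min\{\alpha,\sigma\}}\mathcal R(\xi(t))<\infty,\qquad0<\limsup_{t\to\infty}t^\sigma\mathcal R(\hat\xi(t))<\infty.$$

*Proof:* Finiteness follows from Lemma 1 and Theorems 3 and 4.

The KKT pair is unique, with $y^*_I>0$ and $y^*_J=\nu^*_J<0$. By Theorem 2, every trajectory eventually has $p=\Pi y$, where $\Pi$ sets the coordinates in $J$ to zero. From then on, the deviations from equilibrium, denoted again by $x,y,\lambda$, solve the linear system

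$$x'=a(\Pi y-x),\quad(x+y)'=-\mu_0A^TAx-A^T\lambda-(y-\Pi y),\quad\lambda'=A\Pi y\tag{28}$$

with $\mu_0=\mu/\alpha$. The residual $B\hat\xi-c$ is a constant multiple of $\tau^{-\gamma}F(\tau)$, where

$$F(\tau)=\int_{\varrho\tau}^\tau s^{\gamma-1}\lambda'(s)\,ds.$$

The solutions of (28) with $F=o(\tau^{\gamma/2-1})$ form a linear subspace. We show that it is proper.

Choose unit singular vectors with $A_Iv_1=\delta v_2$, $A_I^Tv_2=\delta v_1$ and $\delta>0$. Put $x_J=0$, $x_I=u_1v_1$, $y_I=u_2v_1$ and $\lambda=u_3v_2$. The component $y_J$ does not affect the others, and (28) reduces to $u'=(M_0+M_1/\tau)u$ with

$$M_0=\begin{pmatrix}0&0&0\\-\mu_0\delta^2&0&-\delta\\0&\delta&0\end{pmatrix},\qquad M_1=\gamma\begin{pmatrix}-1&1&0\\1&-1&0\\0&0&0\end{pmatrix}.$$

The eigenvalues of $M_0$ are $0$ and $\pm i\delta$. For $i\delta$, we have $v_R=(0,1,-i)^T$ and $v_L=(i\mu_0\delta,1,i)^T$, so $\varkappa_1=\gamma(-1+i\mu_0\delta)/2$. The real part of the solution in Lemma 3 satisfies

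$$u_2=\tau^{-\gamma/2}(\cos\vartheta(\tau)+o(1)),\qquad\vartheta(\tau)=\delta\tau+\tfrac12\gamma\mu_0\delta\log\tau.$$

For this solution,

$$\langle v_2,F'(\tau)\rangle=\delta\tau^{\gamma/2-1}\big(\cos\vartheta(\tau)-2^{-\alpha/2}\cos\vartheta(\varrho\tau)+o(1)\big).$$

Since $2^{-\alpha/2}<1$, the bracket exceeds a positive constant on intervals of fixed length around all large $\tau$ with $\vartheta(\tau)\in2\pi\mathbb Z$. Thus $F$ is not $o(\tau^{\gamma/2-1})$, and the subspace is proper.

Consequently, a trajectory of (9) with $B\hat\xi-c=o(t^{-\sigma})$ lies, at some integer time $\tau=j$, in a proper affine subspace depending only on $j$. The vector field of (9) is here globally Lipschitz, so the backward flow maps this subspace to a null set. Taking the union over $j$, we find that almost every initial value satisfies

$$\limsup_{t\to\infty}t^\sigma\|B\hat\xi(t)-c\|>0.$$

By (5), the same holds with $\xi$ in place of $\hat\xi$. Finally, $\nu^*\ne0$ and almost every $\xi_0$ is interior, so (6) gives $\liminf t^\alpha\mathcal R(\xi(t))>0$. ■

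## IV. Application to Basis Pursuit

As in [8], a feasible basis pursuit problem $\min\{\|z\|_1:\Phi z=c\}$ can be written as

$$\min\ \mathbf 1^T\xi\quad\text{s.t. }[\Phi,-\Phi]\,\xi=c,\ \xi\ge0.$$

Assumptions 1 and 2 hold for every matrix $\Phi$. The set constraint is binding, since the problem is unbounded below without it. The table lists the decay exponents given by Theorems 3 and 4. For $\xi_0>0$, the exponent of $\mathcal G(\xi)$ is exact, and so is that of $\mathcal R(\xi)$ whenever it equals $\alpha$.

| $\alpha$ | $\eta$ | $1/(t^2\beta)$ | $\mathcal G(\xi)$ | $\mathcal R(\xi)$ | $\mathcal G(\hat\xi)$ | $\mathcal R(\hat\xi)$ |
|---|---|---|---|---|---|---|
| 4 | 0 | 2 | 4 | 4 | 6 | 4 |
| 4 | 1 | 3 | 4 | 4 | 7 | 5 |
| 4 | 2 | 4 | 4 | 4 | 8 | 6 |
| 8 | 0 | 2 | 8 | 6 | 10 | 6 |
| 8 | 2 | 4 | 8 | 8 | 12 | 8 |
| 8 | 6 | 8 | 8 | 8 | 16 | 12 |

For $2\le\alpha\le4$ and $\xi_0>0$, the system with constant $\beta$ already has total error of exact order $t^{-\alpha}$. By Theorem 1, no time scaling can improve this order. Likewise, the choices $\eta=1$ and $\eta=2$ compared in [8] give the same order of total error when $4\le\alpha\le6$ and $\xi_0>0$, although their constants and transients may differ.

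## V. Conclusions

For structured smooth objectives under a KKT error bound, including all solvable linear and convex quadratic programs, we have determined the effect of admissible power time scalings on APDPNA-S. With a binding set constraint and an interior initial state, the gap has exact order $t^{-\alpha}$ for all of them. The guaranteed exponent of the total error saturates at $\eta=\alpha/2-2$. The saturation comes from the state's memory of its early trajectory, and a viable two-point extrapolation removes it.

These are asymptotic results in continuous time, and no complexity bound for a discretization is claimed. For the nonsmooth approach APDPNA-NS, only Theorem 1 has been established here. It also remains open whether the logarithm in Theorem 3 can occur for a nonpolyhedral multiplier set.
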